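\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Nov}{\mathrm{Nov}}
\newcommand{\Mark}{\mathrm{Mark}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm{Hel}}}
\newcommand{\E}{\mathbb{E}}

\title{Nature may as well leap\\[4pt]\large Optimal Mistake Bounds under Gradual Drift, for Every Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

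\begin{document}
\maketitle

\begin{abstract}
A fixed concept from a class $H$ labels a stream of examples whose distribution may change in every round. How many mistakes must a learner make? When the distribution jumps a bounded number of times, Aberl\'e, Quinn, and Saday answered this within a factor $\log T$, using their epoch dimension $\ED_k(H)$. We show that the same dimension gives the answer \emph{up to absolute constants} when there are no epochs at all. If the distribution travels a total variation distance of at most $L\ge1$ in $T$ rounds, then for every class the optimal expected number of mistakes is of order $\min\{T,\inf_k(\ED_k(H)+TL/k)\}$, even if the drift reacts to the examples. For distributions fixed in advance, we prove equally sharp formulas for Hellinger drift and for smoothness with respect to an unknown base measure. In Bartlett's model of drift at speed $\gamma$, the optimal long-run mistake rate is of order $\min\{1,\sqrt{\kappa\gamma}\}$, where the integer $\kappa=\lim_k\ED_k(H)/k$ can be far smaller than the VC dimension. Our main tool is a single learner, depending only on $H$, with a logarithm-free mistake bound for every sequence of independent examples.
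\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{flushright}
\begin{minipage}{0.62\textwidth}
\small\raggedright
You have loaded yourself with an unnecessary difficulty in adopting \emph{Natura non facit saltum} so unreservedly.\par\medskip
\raggedleft ---T. H. Huxley to Charles Darwin, 1859\par
\end{minipage}
\end{flushright}
\medskip

An unknown concept $c$ from a class $H\subseteq\{0,1\}^Q$, the \emph{law}, labels points $x_1,\dots,x_T$, and a learner must guess each label before seeing it. Aberl\'e, Quinn, and Saday [AQS26] studied this problem when time falls into $n$ epochs, each with its own i.i.d.\ source of points. They named the model after the punctuated equilibria of evolutionary biology. Its optimal mistake bound is, within a factor $O(\log T)$, their \emph{epoch dimension} $\ED_n(H)$, which climbs from the VC dimension to the Littlestone dimension as $n$ grows.

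This paper concerns the rival picture, gradualism, in which the distribution $D_t$ of $x_t$ changes a little in every round. In learning theory it goes back to Bartlett [Bar92]. If the distribution moves by at most $\gamma$ per round in total variation, a learner can keep its long-run error at $O(\sqrt{\VC(H)\gamma})$, and no better bound is possible for a single round chosen in advance [Bar92; BL97; Lon99]. The total number of mistakes behaves differently, because the law never changes. A class of finite Littlestone dimension is learned once and for all, while thresholds can cause mistakes forever. Which property of a class determines what drift costs?

The answer is again the epoch dimension. Our main result, Theorem~\ref{thm:main}, says that for every class the optimal expected number of mistakes is, up to absolute constant factors,
\begin{equation}\label{eq:G}
G\;=\;\min\Big\{T,\ \inf_{k\ge1}\big(\ED_k(H)+T\,\varepsilon(k)\big)\Big\}.
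\end{equation}
The function $\varepsilon$ depends only on the constraint on the distributions. Capped at $1$, it is $L/k$ for a path of total variation length $L$, it is $(L/k)^2$ for a path of Hellinger length $L$, and it is $1/(\sigma k)$ for $\sigma$-smooth distributions with an unknown base measure. In each case $\varepsilon(k)$ is roughly the probability mass that the adversary can afford to move $k$ times. So the best use of gradual change is to stage $k$ punctuations on a small part of the mass (Section~\ref{sec:lower}). One consequence is that, for the long-run mistake rate, the VC dimension in the classical bound must be replaced by the slope $\kappa(H)=\lim_k\ED_k(H)/k$ (Corollary~\ref{cor:rate}).

The upper bounds come from an inequality that needs no model of change (Theorem~\ref{thm:any}). There is one learner, depending only on $H$, whose number $M$ of mistakes satisfies
\begin{equation}\label{eq:any}
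\E M\;\le\;450\,\ED_k(H)+72\sum_{t=1}^T\Big\|\Big(D_t-a_t\sum_{i<t}D_i\Big)_+\Big\|
\end{equation}
for \emph{all} independent $x_t\sim D_t$, all $a_t\in[0,1]$, and all positive integers $k\ge\sum_ta_t$. Here $\|\cdot\|$ is total mass. A round whose distribution is covered by an $a_t$ fraction of the past thus counts as an $a_t$ fraction of an epoch.

The difficulty is that old examples have two jobs. They must shrink the version space, so that the bound reflects $\ED_k(H)$ rather than $k\,\VC(H)$. They must also stand in for the next test point in a leave-one-out argument, which fails once they have shaped the version space. Our learner shrinks the version space with only $O(\ED_k(H))$ examples in all, and its choice of these is unaffected by deleting any other example. The others remain available as stand-ins, and we share them among the later rounds so that none is overused (Section~\ref{sec:calm}).

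That argument needs independence. For total variation drift a second learner attains \eqref{eq:G} even when each distribution depends on the earlier examples (Section~\ref{sec:adaptive}). For the other two constraints we prove \eqref{eq:G} only for distributions fixed in advance. We make no claim about running time.

\section{Epoch trees of constant width}\label{sec:trees}

Throughout, $1\le\VC(H)<\infty$, and $\LD$ denotes the Littlestone dimension. For $V\subseteq H$ and a labeling $\lambda$ of a finite set $A$, let $V_{A\to\lambda}$ consist of the members of $V$ that agree with $\lambda$. Constants hidden by $O$, $\Theta$, and $\asymp$ are absolute. As in [AQS26], all events that arise are assumed measurable.

\begin{definition}[{Epoch dimension [AQS26]}]
An \emph{epoch tree} of depth $k$ is a plan for asking $k$ batches of questions. It names a tuple $A_1$ of points, then a tuple $A_2$ for each labeling of $A_1$, and so on up to $A_k$. Tuples may be empty. A \emph{path} labels $A_1,\dots,A_k$ in turn, and $V$ \emph{shatters} the tree if each path agrees with some member of $V$. For $V\ne\emptyset$, $\ED_k(V)$ is the largest $N$ such that $V$ shatters a tree of depth $k$ with exactly $N$ points on each path, and $\ED_0(V)=0$.
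\end{definition}

We use the following facts from [AQS26, Sections 2 and 3]. No point repeats along a path of a shattered tree. The epoch dimension is non-decreasing in $k$ and in $V$, it is additive over products of classes on disjoint domains, and $\ED_1=\VC$. For $k\ge1$,
\begin{gather}
\ED_k(V)=\max_{A\text{ shattered by }V}\Big(|A|+\min_\lambda\ED_{k-1}(V_{A\to\lambda})\Big),\label{eq:rec}\\
\min\{k,\LD(H)\}\le\ED_k(H)\le\min\{\LD(H),k\,\VC(H)\}.\label{eq:between}
\end{gather}
By \eqref{eq:rec}, $\ED_k(H)\le\VC(H)+\ED_{k-1}(H)\le2\,\ED_{k-1}(H)$ for $k\ge2$.

\begin{definition}[Rank]
For an integer $w\ge1$, a tree has \emph{width} $w$ if all its tuples have $w$ points. The \emph{rank} $R_w(V)$ of a nonempty class is the supremum of the depths of the trees of width $w$ that it shatters, or $0$ if there are none. We put $R_w(\emptyset)=-1$. A labeled set $(A,\lambda)$ with $|A|\le w$ is \emph{critical} for $V$ if $R_w(V_{A\to\lambda})<R_w(V)$.
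\end{definition}

Thus $R_1=\LD$, and $R_w(H)=0$ for $w>\VC(H)$. Trees of constant width also appear in [GH15; CF22; BHM+23].

\begin{lemma}[Critical labelings]\label{lem:critical}
If $0\le R_w(V)<\infty$, every set of $w$ points has a labeling that is critical for $V$.
\end{lemma}

\begin{proof}
If $A$ had none, each $V_{A\to\lambda}$ would be nonempty and of rank $R_w(V)$. Hanging their trees below $A$ would give a shattered tree of width $w$ and depth $R_w(V)+1$.
\end{proof}

\begin{proposition}[Width against depth]\label{prop:width}
For all $k,w\ge1$,
\[
w\min\{k,R_w(H)\}\;\le\;\ED_k(H)\;\le\;wR_w(H)+(w-1)k.
\]
Consequently:
\begin{enumerate}
\item[(a)] For $w=\lceil\ED_k(H)/(2k)\rceil$ we have $w\min\{k,R_w(H)\}\ge\ED_k(H)/2$.
\item[(b)] If $k\le\LD(H)$, then $w_k=\lfloor\ED_k(H)/k\rfloor+1$ satisfies $R_{w_k}(H)<k$, $\;w_kk\le2\,\ED_k(H)$, and $w_k\le\VC(H)+1$.
\end{enumerate}
\end{proposition}

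\begin{proof}
The left inequality follows by truncating a tree of width $w$. For the right one, assume $R_w(H)<\infty$. We prove it for all nonempty $V\subseteq H$ by induction on $k\ge0$, the case $k=0$ being trivial. Let $V$ shatter $A$, and choose $m=\lfloor|A|/w\rfloor$ disjoint subsets of $A$ of size $w$. Label them one after another, each critically for the hypotheses that remain, and label the rest of $A$ arbitrarily. Since $A$ is shattered, some hypothesis always remains. The resulting $\lambda$ has $R_w(V_{A\to\lambda})\le R_w(V)-m$, so
\[
|A|+\ED_{k-1}(V_{A\to\lambda})\le(mw+w-1)+w(R_w(V)-m)+(w-1)(k-1).
\]
Now apply \eqref{eq:rec}.

In (a), $(w-1)k\le\ED_k(H)/2\le wk$, so the right inequality gives $wR_w(H)\ge\ED_k(H)/2$. In (b), $w_kk>\ED_k(H)$, so the left inequality forces $R_{w_k}(H)<k$. The other two claims follow from \eqref{eq:between}.
\end{proof}

\begin{corollary}[The slope]\label{cor:slope}
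Let $\kappa=\kappa(H)\le\VC(H)$ be the largest $w$ with $R_w(H)=\infty$, or $0$ if there is none. Then
\[
\kappa k\le\ED_k(H)\le\kappa k+(\kappa+1)R_{\kappa+1}(H).
\]
So $\ED_k(H)/k\to\kappa$, and $\kappa=0$ exactly when $\LD(H)<\infty$.
\end{corollary}

\begin{proof}
Use the left inequality with $w=\kappa$ (if $\kappa\ge1$) and the right one with $w=\kappa+1$. The last claim follows from \eqref{eq:between}.
\end{proof}

\section{Drift and novelty}\label{sec:drift}

For distributions with densities $f$ and $g$, write $\dTV=\frac12\int|f-g|$ and $\dH^2=\frac12\int(\sqrt f-\sqrt g)^2$. Both $\dTV$ and $\dH$ are metrics bounded by $1$.

\begin{definition}[The drift games]\label{def:game}
Fix a horizon $T\ge2$. An adversary chooses a law $c\in H$ and distributions $D_1,\dots,D_T$ on $Q$, and points $x_t\sim D_t$ are drawn independently. In round $t$ the learner sees $x_t$, predicts its label, possibly at random, and is told $c(x_t)$. The distributions obey one of three constraints, each with its own function $\varepsilon$. In the first two, $1\le L\le T$.
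\begin{itemize}
\item \emph{Total variation drift:} $\sum_{t<T}\dTV(D_t,D_{t+1})\le L$. Here $\varepsilon(k)=\min\{1,L/k\}$.
\item \emph{Hellinger drift:} $\sum_{t<T}\dH(D_t,D_{t+1})\le L$. Here $\varepsilon(k)=\min\{1,L/k\}^2$.
\item \emph{Smoothness:} some distribution $\mu$, unknown to the learner, has $D_t(B)\le\rho(\mu(B))$ for all $t$ and all measurable $B$. The function $\rho:[0,1]\to[0,1]$ is continuous, concave, and non-decreasing, with $\rho(0)=0$ and $\rho(\frac12)=1$. Here $\varepsilon(k)=\rho(1/k)$.
\end{itemize}
Drift is \emph{steady} if each step has length at most $\gamma=L/T$. It is \emph{adaptive} if the adversary, having fixed $c$, chooses $D_t$ after seeing rounds $1,\dots,t-1$, and $x_t$ has conditional distribution $D_t$. In each game, $M$ is the number of mistakes, $\Opt$ is the infimum over learners of the supremum over adversaries of $\E M$, and $G$ is given by \eqref{eq:G}.
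\end{definition}

Steady total variation drift is Bartlett's model. Smoothness with $\rho(u)=\min\{1,u/\sigma\}$ and $\sigma\le\frac12$ is the usual bound $1/\sigma$ on densities. General tolerance functions $\rho$ are studied in [BSR26].

Our learner will depend on the distributions through a single quantity. Let $N_t=D_1+\dots+D_t$, with $N_0=0$. We write $f_t$ and $s_t$ for the densities of $D_t$ and $N_t$ with respect to a common dominating measure.

\begin{definition}[Novelty]
The \emph{novelty} of $D_1,\dots,D_T$ at width $w$ is $\Nov_w=\sum_{t=1}^T\nu_t$, where
\[
\nu_t=\min_{0\le a\le1}\Big(wa+\big\|(D_t-aN_{t-1})_+\big\|\Big)\;\le\;1.
\]
\end{definition}

By the Neyman--Pearson lemma, $\nu_t$ is the largest probability that $D_t$ gives to a randomized region in which the earlier rounds were expected to put at most $w$ points. This explains the name, but the proofs use only the formula.

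\begin{proposition}[Novelty under the three constraints]\label{prop:novelty}
Under each constraint of Definition~\ref{def:game}, for all integers $w,k\ge1$,
\[
\Nov_w\le50\big(wk+T\varepsilon(k)\big).
\]
\end{proposition}

\begin{proof}
Since $\Nov_w\le T$, we may assume that $k\le T$ and $\varepsilon(k)<1$.

\emph{Smoothness.} For real numbers $u_t\in[0,F]$ and $a\in(0,1]$,
\begin{equation}\label{eq:pointwise}
\sum_t\Big(u_t-a\sum_{i<t}u_i\Big)_+\le\frac Fa.
\end{equation}
Indeed, if the last positive term has index $t$ and $S=\sum_{i<t}u_i$, then $S<F/a$, and the left side is at most $S+u_t-aS\le F/a$.

Put $K=k\rho(1/k)$. By concavity $\rho(u)\le Ku$ for $u\ge1/k$, and by monotonicity $\rho(u)\le\rho(1/k)$ for smaller $u$. So $D_t(B)-K\mu(B)\le\rho(1/k)$ for all $B$, and replacing $D_t$ by $\min\{D_t,K\mu\}$ removes mass at most $\rho(1/k)$. Apply \eqref{eq:pointwise} with $a=k/T$ to the densities of these truncated measures at each point, and integrate. This gives
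\[
\Nov_w\le Twa+T\rho(1/k)+K/a=wk+2T\rho(1/k).
\]

\emph{Total variation.} The function $\max_tf_t\le f_1+\sum_t(f_{t+1}-f_t)_+$ has integral at most $1+L\le2L$. Normalizing it gives a base measure for which the sequence is smooth with $\rho(u)=\min\{1,2Lu\}$. Hence $\Nov_w\le wk+4T\varepsilon(k)$.

\emph{Hellinger.} Fix $y\in(0,1]$ and let $\ell=\lceil2w/y\rceil$, so that $2\le\ell\le3w/y$. For $t>\ell$, let $v_t$ be the Hellinger length of the path from $D_{t-\ell}$ to $D_t$. Averaging the inequality $f_t\le2f_i+2(\sqrt{f_t}-\sqrt{f_i})^2$ over $t-\ell\le i<t$ gives
\[
\big\|(D_t-\tfrac2\ell N_{t-1})_+\big\|\le4v_t^2,\qquad\text{so}\qquad\nu_t\le y+4v_t^2.
\]
Since $\sum_tv_t\le\ell L$, the number of rounds with $\nu_t>5y$ is at most $\ell+\ell L/\sqrt y\le6wLy^{-3/2}$. Integrating over $y$,
\[
\Nov_w\le5\int_0^\infty\min\{T,6wLy^{-3/2}\}\,dy=15(6wL)^{2/3}T^{1/3}\le50\,(wk)^{2/3}\big(TL^2/k^2\big)^{1/3}.
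\]
The last expression is at most $50(wk+TL^2/k^2)$.
\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} evaluates $G$ for the classes whose epoch dimensions were computed in [AQS26]. By Theorem~\ref{thm:main}, its entries are the optimal mistake bounds. Each comes from balancing the two terms of \eqref{eq:G}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
class $H$ & $\VC$ & $\kappa$ & $\ED_k$ & total variation & Hellinger\\
\midrule
thresholds on $[0,1]$ & $1$ & $1$ & $k$ & $\sqrt{LT}$ & $L^{2/3}T^{1/3}$\\
unions of $K$ intervals & $2K$ & $2K$ & $2Kk$ & $\sqrt{KLT}$ & $(KL)^{2/3}T^{1/3}$\\
cube on $d$ points & $d$ & $0$ & $d$ & $d$ & $d$\\
half-spaces in $\mathbb R^d$ & $d+1$ & $d$ & $dk+1$ & $\sqrt{dLT}$ & $(dL)^{2/3}T^{1/3}$\\
thresholds $\times$ cube & $d+1$ & $1$ & $k+d$ & $d+\sqrt{LT}$ & $d+L^{2/3}T^{1/3}$\\
\bottomrule
\end{tabular}
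\caption{The order of $G$ under drift of length $L$, before capping at $T$. For $\sigma$-smoothness, read the total variation column with $L=1/\sigma$.}
\label{tab:examples}
\end{table}

Other exponents occur, since the whole sequence $\ED_1,\ED_2,\dots$ matters.

\begin{example}[Thresholds of graded precision]
Thresholds on $2^r-1$ ordered points have VC dimension $1$ and Littlestone dimension $r$, so $\ED_k=\min\{k,r\}$ by \eqref{eq:between}. Let $H$ be the product of $d$ such classes, with $r_i=\lceil d^2/i^2\rceil$. By additivity, $\VC(H)=d$, $\LD(H)\asymp d^2$, and
\[
\ED_k(H)=\sum_{i\le d}\min\{k,r_i\}\asymp d\sqrt k\qquad(1\le k\le d^2).
\]
Under total variation drift with $L=1$, therefore, $G\asymp d^{2/3}T^{1/3}$ for $d\le T\le d^4$. At $T=d^3$ this is $d^{5/3}$, whereas the classical bounds $\sqrt{\VC(H)T}$ and $\LD(H)$ both have order $d^2$.
\end{example}

\section{A lower bound for learning under drift}\label{sec:lower}

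The adversary follows a random path down a tree, as in [AQS26]. To save on movement it leaves most of the mass on a single point, a device familiar from lower bounds for smoothed learning [BRS24; Bla25]. The remaining mass visits the tuples of the path in turn (Figure~\ref{fig:tides}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.25cm,y=1cm,every node/.style={font=\footnotesize}]
\draw[->] (0,0) -- (8.5,0) node[right] {time};
\draw[->] (0,0) -- (0,1.9) node[above] {moving mass $q_t$};
\draw[dashed,black!55] (0,1.3) -- (8,1.3) node[right,black] {$\asymp\varepsilon(k)$};
\foreach \j in {1,2,3,4} {
  \draw[thick,fill=black!8] (2*\j-2,0) -- (2*\j-1,1.3) -- (2*\j,0);
  \node at (2*\j-1,0.4) {$A_\j$};
}
\end{tikzpicture}
\caption{Punctuations staged by steady drift. Mass flows from a fixed point onto the tuple $A_j$ and back. The labels of $A_j$ determine which tuple is visited next.}
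\label{fig:tides}
\end{figure}

\begin{theorem}[Staged punctuations]\label{thm:lower}
In each game of Definition~\ref{def:game}, including those with steady drift, $\Opt\ge G/3072$.
\end{theorem}

\begin{proof}
We first show that for every $k\ge1$,
\begin{equation}\label{eq:lowerk}
\Opt\ge\tfrac1{768}\min\{\ED_k(H),T\varepsilon(k)\}.
\end{equation}
Take $w$ from Proposition~\ref{prop:width}(a), and let $m=\min\{k,R_w(H),\lfloor T/2\rfloor\}\ge1$. Then $wm\ge\min\{\ED_k(H)/2,T/3\}$. Choose a uniformly random path in a shattered tree of width $w$ and depth $m$, and a law $c$ that agrees with it. Let $A_1,\dots,A_m$ be the tuples on the path, $U_j$ the uniform distribution on $A_j$, and $x_0$ the first point of $A_1$.

Put $b=\lfloor T/(2m)\rfloor\ge T/(4m)$, and cut the first $2bm$ rounds into $m$ stretches of length $2b$. The $i$-th round of stretch $j$ has distribution
\[
(1-q_i)\,\delta_{x_0}+q_i\,U_j,
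\]
with $q_i\le\frac12$ to be chosen. Any remaining rounds have distribution $\delta_{x_0}$. Write $S=\sum_{i=1}^{2b}q_i$.

A point of $A_j$ cannot appear before stretch $j$, and it appears in that stretch with probability at least $1-e^{-S/w}$. Up to its first appearance, the data depend only on the labels of earlier tuples, the other labels of $A_j$, and independent draws. Its own label is therefore a fair coin, and the learner errs with probability $\frac12$. So
\[
\E M\ge\tfrac12mw\big(1-e^{-S/w}\big)\ge\tfrac14\min\{mw,mS\}.
\]
To prove \eqref{eq:lowerk}, it remains to meet the constraint on every path with $mS\ge T\varepsilon(k)/192$.

\emph{Steady drift.} Let $p=1$ for total variation and $p=2$ for Hellinger, and set
\[
q_i=\frac12\left(\min\{1,\gamma b\}\cdot\frac{\min\{i,2b-i\}}b\right)^p.
\]
Two mixtures of $\delta_{x_0}$ and $U_j$ with weights $q,q'\le\frac12$ are no farther apart than the Bernoulli distributions with those means, and hence at distance at most $|q^{1/p}-q'^{1/p}|$. Since $q_{2b}=0$, every step has length at most $\gamma$, including the steps between stretches. Moreover $\gamma b\ge L/(4k)$, so $\min\{1,\gamma b\}^p\ge\varepsilon(k)/16$, and
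\[
\sum_{i=1}^{2b}\Big(\frac{\min\{i,2b-i\}}b\Big)^p\ge\frac{2b^2+1}{3b}\ge\frac{2b}3.
\]
Thus $S\ge b\,\varepsilon(k)/48$, which suffices.

\emph{Smoothness.} Set $q_i=\rho(1/k)/2$, so that $S=b\,\varepsilon(k)$, and let $\mu=\frac12\delta_{x_0}+\frac1{2m}\sum_jU_j$. If $x_0\in B$, then $\rho(\mu(B))=1$. Otherwise concavity gives
\[
\rho(\mu(B))\ge\rho\big(U_j(B)/(2k)\big)\ge\tfrac12U_j(B)\rho(1/k)=q_iU_j(B).
\]
So the sequence is smooth, and \eqref{eq:lowerk} is proved.

Finally, let $k$ be the least integer with $\ED_k(H)\ge T\varepsilon(k)$, which exists because $\varepsilon(k)\to0$. If $k=1$, the minimum in \eqref{eq:lowerk} is $T\varepsilon(1)=T\ge G$. Otherwise the minimum at $k-1$ is
\[
\ED_{k-1}(H)\ge\tfrac12\ED_k(H)\ge\tfrac14\big(\ED_k(H)+T\varepsilon(k)\big)\ge G/4.\qedhere
\]
\end{proof}

\section{A matching upper bound}\label{sec:upper}

We treat independent examples first and adaptive drift second. Both learners use two classical tools.

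The \emph{one-inclusion graph} of a class $C\subseteq\{0,1\}^U$, with $U$ finite, joins two members of $C$ when they differ at exactly one point. Its edges can be oriented so that every out-degree is at most $\VC(C)$ [HLW94].

\emph{Weighted majority} [LW94] gives its experts initial weights of sum at most $1$, follows the heavier side in each round, and halves the weight of every expert that errs.

\begin{lemma}[{Weighted majority [LW94]}]\label{lem:wm}
Suppose a set of experts has total initial weight $2^{-\beta}$, and its members make $\bar M$ mistakes on average with respect to those weights. Then weighted majority makes at most $3(\beta+\bar M)$ mistakes.
\end{lemma}

\begin{proof}
After $M$ mistakes the total weight is at most $(3/4)^M\le2^{-M/3}$. By Jensen's inequality the set retains weight at least $2^{-\beta-\bar M}$.
\end{proof}

\subsection{The calm learner}\label{sec:calm}

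Fix $w$ with $R_w(H)<\infty$. Call a labeling of a finite set $U$ \emph{calm} for a nonempty $V\subseteq H$ if none of its restrictions to at most $w$ points is critical for $V$. A calm labeling need not agree with any hypothesis. By Lemma~\ref{lem:critical}, the calm labelings of $U$ shatter no set of $w$ points. So for each pair $(V,U)$ we can fix an orientation of their one-inclusion graph with out-degrees at most $w-1$. We also fix an enumeration of the finite sets of positive integers.

\begin{definition}[Calm predictor]\label{def:calm}
The input is a list of examples $(x_i,c(x_i))$, indexed by a finite set $J$ of rounds. Start with $V=H$ and read the examples in increasing order of index. After reading each one, repeat the following step as long as it is possible:
\begin{itemize}
\item Among the sets $I$ of at most $w$ indices already read whose examples are critical for $V$, take the first in the enumeration. \emph{Mark} the indices in $I$, and delete from $V$ the hypotheses that disagree with these examples.
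\end{itemize}
Let $V_J$ be the final class, $\Mark(J)$ the set of marked indices, and $X_J=\{x_i:i\in J\}$. For $x\in X_J$, the prediction $\hat c_J(x)$ is the known label. For any other $x$, consider the two extensions of the known labels to $X_J\cup\{x\}$. If both are calm for $V_J$, predict according to the one to which their edge points. If just one is calm, predict according to it. If neither is, predict $0$.
\end{definition}

Only the marked examples are used to shrink $V$. This is what allows the others to be left out one at a time.

\begin{lemma}[Leaving out an unmarked example]\label{lem:loo}
For every $c\in H$, every sequence of points, and every $J$:
\begin{enumerate}
\item[(a)] $|\Mark(J)|\le wR_w(H)$, and $\Mark(J')\subseteq\Mark(J)$ for each initial segment $J'$ of $J$.
\item[(b)] At most $w-1$ indices $i\in J\setminus\Mark(J)$ have $\hat c_{J\setminus\{i\}}(x_i)\ne c(x_i)$.
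\end{enumerate}
\end{lemma}

\begin{proof}
Each step marks at most $w$ indices and lowers $R_w(V)$. The rank stays non-negative because $c$ stays in $V$. The run on $J'$ is the beginning of the run on $J$. This proves (a).

For (b), let $i\in J$ be unmarked. We claim that the runs on $J$ and $J\setminus\{i\}$ perform the same steps. They agree until $i$ is read. At that moment no set of earlier indices is critical, so a step would have to mark $i$. Hence none is performed. From then on, as long as the runs agree, the sets available in the second run are those available in the first that avoid $i$. The set chosen in the first run avoids $i$, so it is also chosen in the second. If the first run has no available set, neither does the second. This proves the claim, so $V_{J\setminus\{i\}}=V_J$.

Suppose also that $\hat c_{J\setminus\{i\}}(x_i)\ne c(x_i)$. Then $x_i$ occurs at no other index of $J$, and the prediction was made in the graph of the labelings of $X_J$ that are calm for $V_J$. This graph does not depend on $i$. The true labeling is one of its vertices, because the run on $J$ stopped. So the error means that an edge points from the true labeling to the labeling that differs from it at $x_i$. Different indices give different edges, and at most $w-1$ edges leave a vertex.
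\end{proof}

To use the lemma, we must compare a test point drawn from $D_t$ with training points drawn from other distributions. The next lemma writes the familiar part of $D_t$ as a combination of the earlier $D_i$. No single round draws much on $D_i$, and all the later rounds together draw on it only a constant amount.

\begin{lemma}[Sharing the past]\label{lem:share}
Let $a_1,\dots,a_T\in[0,1]$ and $g_t=\min\{f_t,a_ts_{t-1}\}$. There are non-negative functions $\alpha_{t,i}$ on $Q$, for $i<t$, such that everywhere
\[
\sum_{i<t}\alpha_{t,i}f_i=g_t,\qquad\alpha_{t,i}\le2a_t,\qquad\sum_{t>i}\alpha_{t,i}\le4.
\]
\end{lemma}

\begin{proof}
Let $\alpha_{t,i}=g_t(s_i+s_{i-1})/s_{t-1}^2$, taken to be $0$ where $s_{t-1}=0$. The identity holds because $(s_i+s_{i-1})f_i=s_i^2-s_{i-1}^2$ telescopes. The second claim follows from $g_t\le a_ts_{t-1}$ and $s_i+s_{i-1}\le2s_{t-1}$. The third is trivial where $s_i=0$. Elsewhere $g_t\le\min\{f_t,s_{t-1}\}\le2f_ts_{t-1}/s_t$, so
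\[
\alpha_{t,i}\le\frac{4s_if_t}{s_{t-1}s_t}=4s_i\Big(\frac1{s_{t-1}}-\frac1{s_t}\Big),
\]
and the sum over $t>i$ is at most $4$.
\end{proof}

One obstacle remains. Lemma~\ref{lem:loo} concerns a predictor that has not seen the $i$-th example, and the learner does not know which examples to omit. A vote over sparse subsamples omits each of them most of the time.

\begin{definition}[Calm learner of width $w$]
In round $t$, predict the more probable value of $\hat c_J(x_t)$, where $J$ contains each earlier round independently with probability $\frac14$. Break ties in favor of $0$.
\end{definition}

\begin{theorem}[One width]\label{thm:width}
For every $c\in H$ and all independent $x_t\sim D_t$, the calm learner of width $w$ satisfies
\[
\E M\le48\,wR_w(H)+24\,\Nov_w.
\]
\end{theorem}

\begin{proof}
Let $J$ contain each of the $T$ rounds with probability $\frac14$, independently of one another and of the points, and put $J_t=J\cap\{1,\dots,t-1\}$. For a fixed $x\in Q$, let $e_t(x)$ be the probability that the learner would err if asked about $x$ in round $t$. For $i<t$, let
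\[
e_{t,i}(x)=\Pr\big[\hat c_{J_t\setminus\{i\}}(x)\ne c(x)\big],
\]
where the probability is over $J$ and the earlier points. If the earlier points make the vote wrong at $x$, then
\[
\tfrac12\le\Pr\nolimits_J\big[\hat c_{J_t}(x)\ne c(x)\big]\le\tfrac14+\tfrac34\Pr\nolimits_J\big[\hat c_{J_t\setminus\{i\}}(x)\ne c(x)\big],
\]
so the last probability is at least $\frac13$. Hence $e_t\le3e_{t,i}$ everywhere, for every $i<t$.

Let $a_t$ attain the minimum defining $\nu_t$, and take $\alpha_{t,i}$ from Lemma~\ref{lem:share}. Let $Z_{t,i}$ be the indicator that $i\in J$ and $\hat c_{J_t\setminus\{i\}}(x_i)\ne c(x_i)$. The point $x_i$, the event $i\in J$, and the function $\hat c_{J_t\setminus\{i\}}$ are independent, so
\[
\E\big[\alpha_{t,i}(x_i)Z_{t,i}\big]=\tfrac14\int\alpha_{t,i}\,e_{t,i}\,f_i.
\]
The probability of a mistake in round $t$ is therefore
\[
\int e_tf_t\le\int(f_t-g_t)+3\sum_{i<t}\int\alpha_{t,i}\,e_{t,i}\,f_i
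=\big\|(D_t-a_tN_{t-1})_+\big\|+12\sum_{i<t}\E\big[\alpha_{t,i}(x_i)Z_{t,i}\big].
\]
We bound $\sum_t\sum_{i<t}\alpha_{t,i}(x_i)Z_{t,i}$ for each outcome. An index in $\Mark(J)$ contributes at most $4$ over all rounds, and there are at most $wR_w(H)$ such indices. Any other index is also unmarked in the run on $J_t$. By Lemma~\ref{lem:loo}(b), at most $w-1$ of these contribute in round $t$, each at most $2a_t$. So the double sum is at most $4wR_w(H)+2w\sum_ta_t$, and the theorem follows.
\end{proof}

\begin{theorem}[Any sequence of distributions]\label{thm:any}
There is a deterministic learner, depending only on $H$, that never makes more than $6\,\LD(H)$ mistakes and has the following property. For every $T$, every $c\in H$, all independent $x_t\sim D_t$, and every positive integer $k\le\LD(H)$,
\[
\E M\le300\,\ED_k(H)+72\,\Nov_{w_k},
\]
with $w_k$ as in Proposition~\ref{prop:width}(b). In particular, it satisfies \eqref{eq:any}.
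\end{theorem}

\begin{proof}
Run weighted majority over the following experts. Littlestone's standard optimal algorithm (SOA), which makes at most $\LD(H)$ mistakes [Lit88], has weight $\frac12$. For each $w\le\VC(H)+1$ with $R_w(H)<\infty$, the calm learner of width $w$ has weight $2^{-w-1}$. By Lemma~\ref{lem:wm}, $M\le3(1+\LD(H))\le6\,\LD(H)$.

For $w=w_k$, Proposition~\ref{prop:width}(b) gives $wR_w(H)\le2\,\ED_k(H)$ and $w+1\le3\,\ED_k(H)$. So Lemma~\ref{lem:wm} and Theorem~\ref{thm:width} give
\[
\E M\le3\big(w+1+48\,wR_w(H)+24\,\Nov_w\big)\le300\,\ED_k(H)+72\,\Nov_w.
\]
If $\sum_ta_t\le k\le\LD(H)$, then $\Nov_{w_k}\le2\,\ED_k(H)+\sum_t\|(D_t-a_tN_{t-1})_+\|$, which yields \eqref{eq:any}. If $k>\LD(H)$, then $M\le6\,\LD(H)=6\,\ED_k(H)$.
\end{proof}

\begin{remark}[Back to punctuations]
Suppose the sequence contains at most $n\le T$ distinct distributions, interleaved in any way. Take $a_t=1/m$ if $D_t$ has been used $m\ge1$ times before, and $a_t=0$ otherwise. Then $\sum_ta_t\le k=\lceil n\ln(eT/n)\rceil$, and the sum in \eqref{eq:any} is at most $n\le k$. By \eqref{eq:between}, either $k\le\ED_k(H)$ or $\ED_k(H)=\LD(H)$, so $\E M=O(\ED_k(H))$. For thresholds $\times$ cube this is $O(d+n\ln(eT/n))$. For sequences fixed in advance, this confirms the upper bound suggested in the second open problem of [AQS26].
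\end{remark}

\subsection{Adaptive drift}\label{sec:adaptive}

If the adversary reacts to $x_i$, then $x_i$ is no longer independent of the later examples, and the proof of Theorem~\ref{thm:width} fails. We instead view each short window of rounds as an i.i.d.\ sample in which a few points have been replaced. Guessing exactly which rounds are affected would cost a logarithm apiece. But a uniformly random set of rounds avoids $q$ given rounds with probability $2^{-q}$, and still contains about half of the data. So an affected round need only cost one bit.

Within a window we use the \emph{layered SOA} of [AQS26]. We need the following properties, established in the proof of their lemma ``One epoch of LSOA''.

\begin{lemma}[{The layered SOA [AQS26, Section 6.1]}]\label{lem:lsoa}
For each nonempty $V\subseteq H$ and $r\ge1$ there is a deterministic online rule with the following property. Let $c\in V$ label $z_1,\dots,z_m$, let $V'$ be the members of $V$ that agree with $c$ on these points, and let $\Delta=\ED_r(V)-\ED_{r-1}(V')\ge0$. Apart from at most $\Delta$ exceptions, a mistake at step $i$ requires
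\begin{equation}\label{eq:tie}
z_i\notin\{z_1,\dots,z_{i-1}\}\quad\text{and}\quad z_i\in\mathrm{Out}(\{z_1,\dots,z_i\}).
\end{equation}
Here $\mathrm{Out}(U)$ depends only on $V$, $r$, $c$, and the set $U$, and it has at most $\Delta$ elements for every $U\subseteq\{z_1,\dots,z_m\}$.
\end{lemma}

\begin{lemma}[A warm start]\label{lem:warm}
In Lemma~\ref{lem:lsoa}, let the points be i.i.d., and let $M'$ count the mistakes after the first $m_0$ steps, where $1\le m_0\le m\le5m_0$. Then $\E\,2^{M'-7\Delta}\le1$.
\end{lemma}

\begin{proof}
Condition on the multiset of points, which determines $\Delta$, and reveal their order from last to first. Let $\xi_i$ be the indicator of \eqref{eq:tie}. Given $z_{i+1},\dots,z_m$, the values $\xi_{i+1},\dots,\xi_m$ are known, and $z_i$ is uniform among the $i$ remaining entries. So $\xi_i=1$ with conditional probability at most $\Delta/i$. The conditional expectation of $2^{M'}$ is therefore at most
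\[
2^\Delta\prod_{i=m_0+1}^m\Big(1+\frac\Delta i\Big)\le2^\Delta e^{4\Delta}\le2^{7\Delta}.\qedhere
\]
\end{proof}

\begin{theorem}[Adaptive drift]\label{thm:adaptive}
There is a deterministic learner, depending only on $H$ and $T$, with $\E M=O(G)$ against adaptive total variation drift of every length $1\le L\le T$.
\end{theorem}

\begin{proof}
Fix $k\le\min\{T,\LD(H)\}$. We construct a learner with
\begin{equation}\label{eq:adaptivek}
\E M=O\big(\ED_k(H)+TL/k\big).
\end{equation}

\emph{The learner.} Let $b=\lceil T/k\rceil\le2T/k$. Prolong the game to $kb$ rounds by repeating $D_T$, and cut it into $k$ blocks of length $b$. A \emph{window} consists of two consecutive blocks. The windows that begin with an odd block are disjoint, and so are those that begin with an even block. Every block but the first is the second half of exactly one window. The learner predicts $0$ in the first block, and treats the two families of windows separately, as follows.

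Fix one family. There is an expert for each subset $J$ of its rounds. In the $j$-th window, this expert runs the rule of Lemma~\ref{lem:lsoa} on the rounds of $J$ in that window, with $r=k-j+1$ and with $V$ the hypotheses consistent with the rounds of $J$ in earlier windows. In each round $t$, whether or not $t\in J$, it reports what the rule would predict if $x_t$ came next. On the second halves of the windows, the learner runs weighted majority over these experts with uniform initial weights. Only errors on those second halves are counted.

\emph{A ghost sequence.} For each round $t$ of a window that begins at round $t_0$, draw $x_t$ together with a point $z_t$ from a maximal coupling of $D_t$ and $D_{t_0}$, conditionally on the past. Given everything before $t_0$, the points $z_t$ of the window are i.i.d. Let $B=\{t:z_t\ne x_t\}$. By the triangle inequality, $\E|B|\le2bL$.

Call a window \emph{thin} for $J$ if $J$ contains fewer than $b/4$ rounds of its first half. Run expert $J$ on the points $z_t$, labeled by $c$. Let $Y(J)$ count its errors in the rounds of $J$ that lie in second halves of windows that are not thin. For fixed $J$, Lemma~\ref{lem:warm} applies conditionally to each such window. Its conclusion holds trivially for a thin window, where nothing is counted. The numbers $\Delta$ of successive windows telescope to at most $\ED_k(H)$. By the tower property,
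\[
\E\,2^{Y(J)}\le2^{7\,\ED_k(H)}\qquad\text{for every fixed }J.
\]
Let a bar denote the average over the sets $J$ disjoint from $B$, and let $\operatorname{avg}_J$ denote the average over all $J$. The former sets are a fraction $2^{-|B|}$ of the latter. So two applications of Jensen's inequality give
\begin{equation}\label{eq:Y}
\E\bar Y\le\E\log_2\Big(2^{|B|}\operatorname{avg}_J2^{Y(J)}\Big)\le\E|B|+7\,\ED_k(H).
\end{equation}

\emph{The real sequence.} Fix all the points, and let $J$ be uniform among the sets disjoint from $B$. On the rounds of $J$, the real run and the ghost run coincide. So the expert's counted errors in those rounds number at most $Y(J)$, plus $b$ for each thin window.

Consider a window containing $q$ rounds of $B$. If $q>b/4$, then $b\le4q$. Otherwise the number of rounds of $J$ in its first half is binomial, with mean at least $3b/8$ and variance at most $b/4$. By Chebyshev's inequality the window is then thin with probability at most $16/b$. Hence the counted errors in rounds of $J$ average at most $\bar Y+4|B|+16k$.

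The expert's prediction in round $t$ depends on $J$ only through the earlier rounds, and a round $t\notin B$ belongs to $J$ with probability $\frac12$, independently of those. So the average number of all its counted errors is at most
\[
|B|+2\big(\bar Y+4|B|+16k\big).
\]
By Lemma~\ref{lem:wm} with $\beta=|B|$, the learner makes at most $3(10|B|+2\bar Y+32k)$ mistakes on this family. Take expectations using \eqref{eq:Y}, and add the other family and the first block. Since $k\le\ED_k(H)$ and $L\ge1$, this proves \eqref{eq:adaptivek}.

\emph{Choosing $k$.} Run weighted majority over these learners, with weights $2^{-k-1}$, and SOA, with weight $\frac12$. By Lemma~\ref{lem:wm}, and again because $k\le\ED_k(H)$, the result satisfies \eqref{eq:adaptivek} for every $k\le\min\{T,\LD(H)\}$. It also makes at most $\min\{T,6\,\LD(H)\}$ mistakes, which is at most $6\,\ED_k(H)$ for every larger $k$, by \eqref{eq:between}. So $\E M=O(\min\{T,\inf_k(\ED_k(H)+TL/k)\})=O(G)$.
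\end{proof}

\subsection{Optimal learning under drift}\label{sec:main}

\begin{theorem}[Gradualism]\label{thm:main}
Let $1\le\VC(H)<\infty$ and $T\ge2$. Under each of the three constraints of Definition~\ref{def:game},
\[
\Opt\;\asymp\;\min\Big\{T,\ \inf_{k\ge1}\big(\ED_k(H)+T\varepsilon(k)\big)\Big\},
\]
with absolute constants. One learner, depending only on $H$, attains all of these bounds. The formula also holds for steady drift of either kind, and for adaptive total variation drift.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}, and the adaptive upper bound is Theorem~\ref{thm:adaptive}. For the other upper bounds, use the learner of Theorem~\ref{thm:any}. If $k\le\LD(H)$, Propositions~\ref{prop:novelty} and~\ref{prop:width}(b) give $\Nov_{w_k}\le50(2\,\ED_k(H)+T\varepsilon(k))$, so $\E M=O(\ED_k(H)+T\varepsilon(k))$. If $k>\LD(H)$, then $M\le6\,\ED_k(H)$. Finally, $M\le T$.
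\end{proof}

Some lower limit on $L$ is needed. At $L=0$ the formula would give at most $\VC(H)$, yet thresholds force $\Omega(\log T)$ mistakes even on i.i.d.\ examples [AQS26].

The theorem shows that three adversaries of apparently different strength are equivalent, for every class. One moves by $L/T$ per round on a fixed schedule. One spends a budget of $L$ whenever it likes, after seeing the data. One may jump in every round, on a fixed schedule, among all distributions of density at most $2L$ with respect to a hidden base measure.

\begin{corollary}[The long-run rate]\label{cor:rate}
Fix $H$ and $\gamma\in(0,1]$, and let the distribution move by at most $\gamma$ per round. As $T\to\infty$, the lower and upper limits of $\Opt/T$ are both within absolute constant factors of
\[
\min\big\{1,\sqrt{\kappa(H)\gamma}\big\}\quad\text{in total variation},\qquad
\min\big\{1,(\kappa(H)\gamma)^{2/3}\big\}\quad\text{in Hellinger distance}.
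\]
\end{corollary}

\begin{proof}
Take $L=\gamma T$ in Theorem~\ref{thm:main}, and let $p=1$ or $p=2$ respectively. By Corollary~\ref{cor:slope}, $\ED_k(H)-\kappa k$ is non-negative and bounded in $k$. Writing $u=k/T$, we find that $G/T$ tends to
\[
\min\Big\{1,\ \inf_{u>0}\big(\kappa u+(\gamma/u)^p\big)\Big\}\asymp\min\big\{1,(\kappa\gamma)^{p/(p+1)}\big\}.\qedhere
\]
\end{proof}

\section{Related work}\label{sec:related}

\textbf{The epoch dimension.} The dimension, its recursion, the random-path adversary, and the layered SOA are due to Aberl\'e, Quinn, and Saday [AQS26]. Their game has a bounded number of shifts, which may be chosen adaptively, and their upper and lower bounds differ by $O(\log T)$. Our games allow a shift in every round. Their values involve the entire sequence of epoch dimensions and are determined up to constants.

\textbf{Drifting distributions.} Bartlett [Bar92] introduced learning of a fixed concept under a slowly changing distribution. Barve and Long [BL97] and Long [Lon99] sharpened the bounds, and Long obtained the logarithm-free error rate in terms of the VC dimension. Mohri and Mu\~noz Medina [MM12] measure drift by a discrepancy that depends on the class, and Helmbold and Long [HL94] let the concept drift instead. The bounds for drifting distributions concern the error in a given round. Added over rounds, they can be far from optimal, as the cube in Table~\ref{tab:examples} shows.

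\textbf{Smoothed and constrained adversaries.} With a known base measure, smoothed online learning is almost as easy as learning from i.i.d.\ examples [RST11; HRS21; BDGR22]. Unknown base measures were studied in [WGS23; BRS24; Bla25], and more general constraints in [BK25; BSR26]. For VC dimension $d$, Blanchard [Bla25] proves regret $O(\sqrt{dT/\sigma}\,\log^{5/2}T)$, together with a realizable lower bound of order $\min\{T,\sqrt{dT/\sigma}\}$ for one particular class when $\sigma\le\frac12$. His upper bound allows adaptive distributions and arbitrary labels. Ours allows neither, but it has no logarithm and is tight for each class. Comparing the current distribution with the sum of its predecessors is an idea from [XFB+23; BRS24], and \eqref{eq:pointwise} is a variant of their potential arguments.

\textbf{Trees of constant width.} The rank $R_w$ is a form of the op-rank of Guingona and Hill [GH15], studied for set systems by Chase and Freitag [CF22]. The VCL dimension of [BHM+23] is the largest width of an infinite shattered tree. The slope $\kappa$ asks only for arbitrarily deep finite trees, and the two differ for thresholds on the natural numbers. Extracting forbidden patterns from a game on such trees, and then applying the one-inclusion graph, is the method of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff [BHM+21] for i.i.d.\ data. The calm predictor follows it. What we add is a deletion-stable way to perform both stages on the same examples, and an analysis under arbitrary changes of distribution.

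\textbf{Stability and subsampling.} The deletion property in Lemma~\ref{lem:loo} is that of a stable compression scheme [BHMZ20]. Voting over subsamples is bagging [Bre96], which Larsen [Lar23] showed to be optimal in PAC learning. Experts trained on random subsets of rounds were used by Alon et al.\ [ABD+21] to remove a logarithm from agnostic regret. The backward exposure in Lemma~\ref{lem:warm} appears in [WHGS23; ACSZ23; WS26]. Larsen, Pabbaraju, and Shetty [LPS26] show that adaptively inserted examples can defeat the one-inclusion graph predictor even when they are correctly labeled, which is the obstacle that Section~\ref{sec:adaptive} has to avoid.

\section{Conclusion}\label{sec:conclusion}

In each game studied here, the cost of learning a fixed law separates into two parts. The class enters only through $\ED_k(H)$, the environment enters only through $\varepsilon(k)$, and the optimum is found by balancing the two. For independent examples, the learner need not know the constraint, its budget, or the horizon.

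\textbf{Open problems.} (1) Does Theorem~\ref{thm:main} remain true, with absolute constants, for adaptive Hellinger drift and adaptive smooth adversaries? The latter can return to a region after an arbitrary delay, so the windows of Section~\ref{sec:adaptive} do not suffice. (2) Which formula replaces \eqref{eq:G} when the law errs on a small fraction of the labels? (3) What is $\kappa$ for classes such as neural networks or Boolean combinations of half-spaces, and when is it much smaller than the VC dimension?

For a learner, Huxley's advice is sound. Forbidding nature to leap, while allowing it to travel the same distance, changes the number of mistakes by at most a constant factor.

\section*{References}

{[ABD+21]} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021.

{[ACSZ23]} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.

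{[AQS26]} C. Aberl\'e, E. Quinn, and A. Saday. Look buddy, it's transient, shifting like water: learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.

{[Bar92]} P. L. Bartlett. Learning with a slowly changing distribution. \emph{COLT}, 1992.

{[BDGR22]} A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022.

{[BHM+21]} O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. \emph{STOC}, 2021.

{[BHM+23]} O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin. Fine-grained distribution-dependent learning curves. \emph{COLT}, 2023.

{[BHMZ20]} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.

{[BK25]} M. Blanchard and S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

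{[BL97]} R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. \emph{Information and Computation}, 1997.

{[Bla25]} M. Blanchard. Agnostic smoothed online learning. \emph{STOC}, 2025. arXiv:2410.05124.

{[Bre96]} L. Breiman. Bagging predictors. \emph{Machine Learning}, 1996.

{[BRS24]} A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. \emph{COLT}, 2024.

{[BSR26]} M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

{[CF22]} H. Chase and J. Freitag. Model theory and combinatorics of banned sequences. \emph{Journal of Symbolic Logic}, 2022.

{[GH15]} V. Guingona and C. D. Hill. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. \emph{Annals of Pure and Applied Logic}, 2015.

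{[HL94]} D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. \emph{Machine Learning}, 1994.

{[HLW94]} D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 1994.

{[HRS21]} N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.

{[Lar23]} K. G. Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.

{[Lit88]} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.

{[Lon99]} P. M. Long. The complexity of learning according to two models of a drifting environment. \emph{Machine Learning}, 1999.

{[LPS26]} K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. Preprint, 2026.

{[LW94]} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 1994.

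{[MM12]} M. Mohri and A. Mu\~noz Medina. New analysis and algorithm for learning with drifting distributions. \emph{ALT}, 2012.

{[RST11]} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. \emph{NeurIPS}, 2011.

{[WGS23]} C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. \emph{COLT}, 2023.

{[WHGS23]} C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Expected worst case regret via stochastic sequential covering. \emph{Transactions on Machine Learning Research}, 2023.

{[WS26]} C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.

{[XFB+23]} T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

\end{document}
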